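\documentclass[10pt]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Resilient primal Schur method with the worst-case\\ conjugate gradient bound under arbitrary node failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When compute nodes fail and the iterates have no backup, Krylov solvers are restarted, and frequent restarts can destroy their acceleration. We show that failures need not affect the worst-case error bound at all. For a symmetric interface problem whose preconditioned spectrum lies in a known union of $m$ intervals avoiding zero, we construct a two-vector iteration that satisfies the min-max bound of the fault-free conjugate gradient or minimal residual method, with constant one, whatever the number and extent of the failures. We assume exact arithmetic and recoverable problem data. Each failure is repaired by solving a linear system for the lost entries, whose cost is counted separately. With a diagonal preconditioner, this system involves at most $2m$ layers of surrounding subdomains. For positive definite problems, a variant without spectral parameters produces the conjugate gradient iterates until the first failure, and keeps a square-root dependence on the condition number afterwards. Given a diagonal preconditioner and spectral bounds, its repairs need only matrix-vector products, in a number governed by the conditioning of the failed region.
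\end{abstract}

\section{Introduction}

On a large parallel platform, an iterative solver may lose compute nodes several times during one run. A major argument for asynchronous relaxation is that it can go on after such a loss with no saved copy of its iterates. Gbikpi-Benissan and Magoul\`es \cite{GBM2022} brought this argument to the primal Schur domain decomposition method. Their asynchronous solver was generally slower than the conjugate gradient (CG) method in fault-free runs, but with five node failures it was faster in three of four configurations. CG had to restart after each failure, and it appeared to gain nothing from the surviving part of the iterate, however large that part was.

This suggests a conflict between resilience and acceleration. With $\kappa$ the condition number, stationary relaxation needs of the order of $\kappa$ iterations per digit of accuracy. CG needs only $O(\sqrt\kappa)$, but this can rise to the order of $\kappa/\ell$ if it is restarted every $\ell\le\sqrt\kappa$ iterations. The purpose of this paper is to remove the conflict.

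We consider $p$ nonoverlapping subdomains and the symmetric interface problem
\begin{equation}
\label{eq:sxd}
Sx=d,\qquad S=\sum_{i=1}^{p}S^{(i)},\qquad d=\sum_{i=1}^{p}d^{(i)},
\end{equation}
with a symmetric positive definite (SPD) preconditioner $M$. If the eigenvalues of $M^{-1}S$ lie in a set $\Sigma\subset(0,\infty)$, the worst-case error reduction of $K$ fault-free CG iterations is exactly
\begin{equation}
\label{eq:minmax}
\varepsilon_K(\Sigma):=\min\Big\{\max_{\lambda\in\Sigma}|g(\lambda)| \;:\; g\in\mathbb R[\lambda],\ \deg g\le K,\ g(0)=1\Big\}.
\end{equation}
The same holds for the minimal residual (MINRES) method, including in the indefinite case. One interval gives the Chebyshev bound, and several intervals give the faster convergence due to clusters and outliers.

Our approach is to find a nonnegative quadratic function of the whole solver state that the iteration conserves and that bounds the final error. Lost entries are then chosen to minimize it. Two difficulties arise. The minimizer must be computable although the solution is unknown. The function must also be a polynomial of low degree in $M^{-1}S$, since otherwise a repair amounts to rerunning the solver. The obvious candidate, the squared final error as a function of the current state, has degree of order $K$. We obtain a degree that depends only on the number of intervals. Our results are the following.
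\begin{itemize}
\item Let $\Sigma$ be a known union of $m$ intervals avoiding zero, and let $K$ be given. A two-vector iteration with at most $K$ matrix-vector products reduces the error by the factor $\varepsilon_K(\Sigma)$ under every sequence of failures (Theorem~\ref{th:main}). A repair is a linear system for the lost entries, of degree at most $2m+1$ in $M^{-1}S$, and its cost is not included in $K$. For one positive interval, the scheme is explicit and the Chebyshev bound holds at every iteration (Theorem~\ref{th:cheb}).
\item For SPD problems, a scheme that uses no spectral information needs $O(\sqrt\kappa)$ iterations per digit under every sequence of failures. Without failures it produces the CG and MINRES iterates (Theorem~\ref{th:free}).
\item For diagonal $M$, the repairs are local (Proposition~\ref{prop:local}). If spectral bounds are also known, the second scheme can be repaired with $O(\sqrt{\kappa_F}\ln(2\kappa/\delta))$ products, where $\delta$ is the target accuracy and $\kappa_F$ bounds the condition number on the failed region (Theorem~\ref{th:cost}).
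\end{itemize}
We work in exact arithmetic. Failures are detected, failed processes are replaced, and the problem data can be reloaded. The schemes wait for their neighbors, so they are not asynchronous in the sense of \cite{GBM2022}. What survives the failures is the worst-case bound; on a particular right-hand side, fault-free CG may do better than that bound.

The closest earlier work is the interpolation-restart approach of Langou, Chen, Bosilca and Dongarra \cite{Langou2007} and of Agullo et al.\ \cite{Agullo2016}. From them we take the idea of recomputing lost entries by a local solve that does not increase an error norm. They repair one iterate and then restart, which guarantees monotonicity but not an accelerated rate. Local recovery has also been developed for multigrid \cite{Huber2016}. Exact state reconstruction \cite{Chen2011,Pachajoa2019} avoids the restart, but it keeps $\phi$ redundant copies of the search directions to tolerate $\phi$ simultaneous failures. Erasure coding \cite{Zhu2017} likewise provisions for a bounded loss. Griebel and Oswald \cite{GrieOsw2020} prove an accelerated rate in expectation when random subproblem solves are dropped, while the iterates are protected by reliable or redundant storage. We know of no earlier scheme without added redundancy that is proved to keep even the order $\sqrt\kappa$ when its iterates are erased repeatedly.

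Two of our tools are classical. The main construction uses the Pell equation satisfied by extremal polynomials, and the bounded degrees in the associated continued fraction, which go back to Abel and Chebyshev (see \cite{Abel1826,Bogatyrev2012}). We prove what we need of them. Theorem~\ref{th:free} uses the usual potential of accelerated gradient methods (see, e.g., \cite{GrieOsw2020,KarVav2016}), weighted by one more power of the operator so that its gradient is computable.

Section~\ref{sec:prelim} gathers the analysis tools and describes the failure model. Section~\ref{sec:method} constructs the schemes and proves their error bounds. Section~\ref{sec:cost} studies the cost of the repairs and compares with restarting. Section~\ref{sec:concl} concludes.

\section{Preliminary notions}
\label{sec:prelim}

\subsection{Convergence analysis tools}

\begin{notation}
We write $B:=M^{-1}S$, $x^*:=S^{-1}d$ and
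\[
r(x):=M^{-1}(d-Sx)=-B(x-x^*).
\]
A \emph{product} is one multiplication by $S$ together with one by $M^{-1}$. For $j\in\{0,1,2\}$, we set $\langle u,v\rangle_j:=u^{\mathsf T}MB^jv$ and $\|u\|_j^2:=\langle u,u\rangle_j$.
\end{notation}

Thus $\|x-x^*\|_2=\|r(x)\|_0$ is the preconditioned residual norm, and $\|\cdot\|_1$ is the energy norm when $S$ is SPD. The matrix $B$ has real eigenvalues $\lambda_l$ and an $M$-orthonormal basis of eigenvectors. With $\hat u_l$ the coordinates of $u$ in that basis, every polynomial $g$ satisfies
\begin{equation}
\label{eq:spectral}
\langle u,g(B)v\rangle_j=\sum_l\lambda_l^j\,g(\lambda_l)\,\hat u_l\hat v_l .
\end{equation}

\begin{assumption}
\label{ass:sigma}
The eigenvalues of $B$ lie in a union $\Sigma$ of $m$ disjoint compact intervals, with $0\notin\Sigma$. Some of the intervals, but not all, may be single points. The error is measured in $\|\cdot\|_s$, where either $s=2$, or $s=1$ and $\Sigma\subset(0,\infty)$.
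\end{assumption}

Let $\mathcal K_k:=\operatorname{span}\{B^jr(x^0):0\le j<k\}$. The $k$-th iterate of CG ($s=1$) or MINRES ($s=2$) minimizes $\|x-x^*\|_s$ over $x^0+\mathcal K_k$.

\begin{lemma}
\label{lem:krylov}
Under Assumption~\ref{ass:sigma},
\[
\min_{x\in x^0+\mathcal K_K}\|x-x^*\|_s\le\varepsilon_K(\Sigma)\,\|x^0-x^*\|_s .
\]
For each $\Sigma$ and $K$, equality holds for some problem with eigenvalues in $\Sigma$ and some $x^0\ne x^*$. If $0<\mu<L$, $\kappa:=L/\mu$ and $T_K$ is the Chebyshev polynomial of the first kind, then
\[
\varepsilon_K([\mu,L])=1\big/T_K\big(\tfrac{\kappa+1}{\kappa-1}\big)\le2e^{-2K/\sqrt\kappa}.
\]
\end{lemma}
\begin{proof}
See \cite{Greenbaum1979} and Section~3.1 of \cite{Greenbaum1997}.
\end{proof}

As $\Sigma$ is infinite, the minimum in \eqref{eq:minmax} is attained by some polynomial $P^*$ and is positive.

\begin{lemma}[Pell equation]
\label{lem:pell}
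Let $\Sigma$ be as in Assumption~\ref{ass:sigma}, let $\varepsilon:=\varepsilon_K(\Sigma)<1$, and let $P:=P^*/\varepsilon$. There are real polynomials $q$ and $\Delta$ such that
\[
P^2-\Delta q^2=1,\qquad \Delta\le0\ \text{on }\Sigma,\qquad \deg\Delta=2h,\qquad 1\le h\le2m-1.
\]
Moreover, $\Delta$ is not the square of a real rational function.
\end{lemma}
\begin{proof}
Since $\varepsilon<1$, the polynomial $P$ is not constant, so $Z:=\{\lambda\in\Sigma:|P(\lambda)|=1\}$ is finite. Suppose that $Z$ has at most $K$ points. Then there is a polynomial $g$ of degree at most $K$ with $g(0)=0$ and $g=P^*$ on $Z$. On a neighborhood of $Z$ we have $gP^*\ge\varepsilon^2/2$, and on the rest of $\Sigma$ the maximum of $|P^*|$ is below $\varepsilon$. Hence $\max_\Sigma|P^*-tg|<\varepsilon$ for small $t>0$, a contradiction. So $Z$ has at least $K+1$ points, and at least $K+1-2m$ of them are interior to $\Sigma$.

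Let $q$ be the monic polynomial with a simple zero at each point of $Z$ interior to $\Sigma$, and no other zero. These points are local maxima of $P^2$, so $\Delta:=(P^2-1)/q^2$ is a polynomial. Its degree is $2h$ with $h=\deg P-\deg q\le2m-1$. It is nonpositive on $\Sigma$ away from the zeros of $q$, and at these zeros by continuity.

If $\Delta$ were the square of a rational function, it would be the square of a polynomial $g$. Then $(P-gq)(P+gq)=1$ would force $P$ to be constant. As the leading coefficient of $\Delta$ is positive, this also excludes $h=0$.
\end{proof}

\subsection{Domain decomposition framework}

Let $\Gamma$ index the interface unknowns, and let $\Gamma_i\subseteq\Gamma$ index those of subdomain $i$. Elimination of the interior unknowns, marked by $I$, gives \eqref{eq:sxd} with
\[
S^{(i)}=A^{(i)}_{\Gamma\Gamma}-A^{(i)}_{\Gamma I}{A^{(i)}_{II}}^{-1}A^{(i)}_{I\Gamma},\qquad
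d^{(i)}=b^{(i)}_{\Gamma}-A^{(i)}_{\Gamma I}{A^{(i)}_{II}}^{-1}b^{(i)}_{I}.
\]
The matrix $S^{(i)}$ vanishes outside $\Gamma_i\times\Gamma_i$, and $d^{(i)}$ vanishes outside $\Gamma_i$. A multiplication by $S^{(i)}$ costs one subdomain solve. Subdomains $i$ and $j$ are \emph{neighbors} if $\Gamma_i\cap\Gamma_j\ne\emptyset$. Process $i$ stores the entries in $\Gamma_i$ of each interface vector, and no other copy is kept.

\subsection{Node failures framework}

A solver runs in \emph{stages}, and its \emph{state} between two stages is a pair $X=(X_1,X_2)$ of interface vectors. When some processes fail, their replacements reload the static data: the matrices and their factorizations, the right-hand side, $x^0$ and the coefficients of the scheme. They are told the stage number, and they copy back the entries that a surviving neighbor holds. The entries of both vectors in
\[
F:=\Gamma\setminus\bigcup_{i\text{ surviving}}\Gamma_i
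\]
are \emph{lost}. A compute node usually hosts many subdomains (24 in \cite{GBM2022}), so the failure of one node erases all the interfaces internal to it.

\begin{definition}
\label{def:repair}
A \emph{repair of degree $\nu$} assigns new values to the lost entries by solving a linear system. Its equations are the rows in $F$ of relations of the form
\[
M\sum_{b=1}^{2}g_b(B)\,M^{-1}(SX_b-\pi_bd)=0,
\]
where the $\pi_b$ are scalars and the $g_b$ are polynomials of degree at most $\nu-1$.
\end{definition}

In a \emph{sequence of failures}, finitely many sets $F\subseteq\Gamma$ are lost and repaired before each stage. These sets are arbitrary and may depend on the whole computation. The model also covers failures at other times. If one occurs during a stage, the state held at the start of that stage is repaired and the stage is run again. If one occurs during a repair, that repair is run again on the union of the lost sets. The counts of products in Section~\ref{sec:method} refer to completed stages.

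\section{Resilient primal Schur method}
\label{sec:method}

\subsection{Iterative scheme}

Let Assumption~\ref{ass:sigma} hold, and fix $K$ with $\varepsilon:=\varepsilon_K(\Sigma)<1$. (If $\varepsilon_K(\Sigma)=1$, then $x^0$ already meets the bound.) Take $P$, $q$, $\Delta$ and $h$ from Lemma~\ref{lem:pell}. The Pell equation shows that $P$ and $q$ are coprime, and $\deg q=\deg P-h$. Euclid's algorithm applied to $(P,q)$, read backwards, gives an integer $J\ge1$ and polynomials
\begin{equation}
\label{eq:euclid}
f_{j+1}=a_jf_j+f_{j-1}\quad(0\le j<J),\qquad f_J=P,\quad f_{J-1}=q,\quad f_{-1}=0,
\end{equation}
where $f_0$ is a nonzero constant. With $n_j:=\deg f_j$, we have $\deg a_j=n_{j+1}-n_j\ge1$.

Write $a_j(\lambda)=a_j(0)+\lambda\tilde a_j(\lambda)$ and $\pi^j:=(f_j(0),f_{j-1}(0))$. The scheme starts from $X^0:=(f_0x^0,0)$, and stage $j\in\{0,\dots,J-1\}$ computes
\begin{equation}
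\label{eq:scheme}
\left\{
\begin{aligned}
X_1^{j+1}&=a_j(0)X_1^j+\tilde a_j(B)\,M^{-1}\big(SX_1^j-\pi_1^jd\big)+X_2^j,\\
X_2^{j+1}&=X_1^j.
\end{aligned}
\right.
\end{equation}
This takes $\deg a_j$ products and no inner product. The output is $z:=\varepsilon X_1^J$.

To describe the repairs, define the polynomial matrices
\begin{equation}
\label{eq:Q}
G_j:=\begin{bmatrix}a_j&1\\1&0\end{bmatrix},\qquad
Q^J:=\begin{bmatrix}1&0\\0&-\Delta\end{bmatrix},\qquad
Q^j:=G_j^{\mathsf T}Q^{j+1}G_j\quad(0\le j<J).
\end{equation}
They depend only on $\Sigma$ and $K$. If the set $F$ is lost before stage $j$, the missing entries of $X^j$ are replaced by any solution of
\begin{equation}
\label{eq:repair}
\Big[MB^{s-1}\sum_{b=1}^2Q^j_{ab}(B)\,M^{-1}\big(SX_b^j-\pi_b^jd\big)\Big]_F=0,\qquad a\in\{1,2\},
\end{equation}
where $[\,\cdot\,]_F$ selects the rows in $F$. The surviving entries are left as they are, and the iteration goes on with stage $j$.

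\subsection{Convergence under failures}

For a state $X$ and $0\le j\le J$, set
\[
W_j(X):=\sum_{a,b=1}^2\big\langle u_a,Q^j_{ab}(B)u_b\big\rangle_s,\qquad u_a:=X_a-\pi_a^jx^*.
\]

\begin{lemma}
\label{lem:repair}
The system \eqref{eq:repair} has a solution. Each solution gives a state at which $W_j$ is no larger than it was just before the failure.
\end{lemma}
\begin{proof}
For $\lambda\in\Sigma$, the matrix $Q^J(\lambda)$ is positive semidefinite, hence so is each $Q^j(\lambda)$. Also $\lambda^s>0$ on $\Sigma$. By \eqref{eq:spectral}, $W_j$ is a nonnegative convex quadratic function. It therefore attains its minimum on the affine space of states that have the surviving entries, and the minimizers are the points where the rows in $F$ of its gradient vanish. Each matrix $MB^sQ^j_{ab}(B)$ is symmetric and $Q^j_{12}=Q^j_{21}$, so the gradient with respect to $X_a$ is
\[
2MB^{s-1}\sum_{b}Q^j_{ab}(B)\,Bu_b,\qquad\text{with}\quad Bu_b=M^{-1}(SX_b-\pi^j_bd).
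\]
The minimizers are thus the solutions of \eqref{eq:repair}. The state before the failure lies in the same affine space, which gives the inequality.
\end{proof}

The definition \eqref{eq:Q} suggests that the degree of $Q^j$ grows with $J-j$. The next lemma shows that all the high-order terms cancel.

\begin{lemma}
\label{lem:degree}
For $0\le j<J$, the polynomial $a_j$ and the entries of $Q^j$ have degree at most $h$. Moreover, $f_0^2\,Q^0_{11}=1$.
\end{lemma}
\begin{proof}
Let $N:=\deg P$ and $H_j:=G_{J-1}\cdots G_j$. By \eqref{eq:euclid} and \eqref{eq:Q},
\begin{equation}
\label{eq:H}
\begin{bmatrix}P\\q\end{bmatrix}=H_j\begin{bmatrix}f_j\\f_{j-1}\end{bmatrix},\qquad
Q^j=H_j^{\mathsf T}Q^JH_j,\qquad \det H_j=\pm1.
\end{equation}
Taking $j=0$ gives $f_0^2Q^0_{11}=P^2-\Delta q^2=1$.

Let $(\alpha_j,\beta_j)^{\mathsf T}$ be the first column of $H_j$. With $(\alpha_J,\beta_J):=(1,0)$ and $(\alpha_{J+1},\beta_{J+1}):=(0,1)$, we have $\alpha_j=a_j\alpha_{j+1}+\alpha_{j+2}$, and likewise for $\beta_j$. Downward induction yields
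\[
\deg\alpha_j\le N-n_j,\qquad\deg\beta_j\le N-h-n_j\qquad(0\le j<J).
\]
From \eqref{eq:H} we get $\alpha_jq-\beta_jP=\pm f_{j-1}$ and $Q^j_{11}=\alpha_j^2-\Delta\beta_j^2$. The latter polynomial is not zero, because $(\alpha_j,\beta_j)\ne(0,0)$ and $\Delta$ is not a square. The Pell equation gives
\[
q^2Q^j_{11}=\alpha_j^2q^2-(P^2-1)\beta_j^2=\pm f_{j-1}(\alpha_jq+\beta_jP)+\beta_j^2 .
\]
For $1\le j<J$, the two terms on the right have degrees at most $n_{j-1}+2N-h-n_j$ and $2(N-h-n_j)$. Since $\deg q^2=2(N-h)$, it follows that
\[
0\le\deg Q^j_{11}\le\max\{h-\deg a_{j-1},\,-2n_j\}.
\]
As $n_j>0$, we conclude that $\deg a_{j-1}\le h$ and $\deg Q^j_{11}\le h-1$. The remaining quotient has degree $\deg a_{J-1}=h$, and $Q^0_{11}$ and $Q^J_{11}$ are constants.

Finally, for $j<J$, \eqref{eq:Q} gives $Q^j_{22}=Q^{j+1}_{11}$ and $\det Q^j=-\Delta$. Hence $(Q^j_{12})^2=\Delta+Q^j_{11}Q^{j+1}_{11}$ has degree at most $2h$.
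\end{proof}

\begin{theorem}
\label{th:main}
Let Assumption~\ref{ass:sigma} hold, with $\varepsilon_K(\Sigma)<1$. For every sequence of failures, the scheme \eqref{eq:scheme} with the repairs \eqref{eq:repair} satisfies
\[
\|z-x^*\|_s\le\varepsilon_K(\Sigma)\,\|x^0-x^*\|_s .
\]
Its stages use at most $K$ products in total and at most $2m-1$ each. Every repair has degree at most $2m-1+s$.
\end{theorem}
\begin{proof}
We have $\sum_j\deg a_j=\deg P\le K$. The other two counts follow from Lemma~\ref{lem:degree} and $h\le2m-1$.

Let $X^j$ be any state entering stage $j$, repaired or not, and let $u_a^j:=X^j_a-\pi^j_ax^*$. Evaluating \eqref{eq:euclid} at $\lambda=0$ gives $\pi_1^{j+1}=a_j(0)\pi_1^j+\pi_2^j$ and $\pi^{j+1}_2=\pi_1^j$. The state produced by \eqref{eq:scheme} therefore satisfies
\[
u_1^{j+1}=a_j(B)u_1^j+u_2^j,\qquad u_2^{j+1}=u_1^j .
\]
In the eigenbasis, the $l$-th pair of coordinates is multiplied by $G_j(\lambda_l)$. By \eqref{eq:spectral} and \eqref{eq:Q}, $W_{j+1}(X^{j+1})=W_j(X^j)$. Repairs do not increase $W_j$, by Lemma~\ref{lem:repair}. Using Lemma~\ref{lem:degree} for the initial state, we obtain
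\[
W_J(X^J)\le W_0\big((f_0x^0,0)\big)=\big\langle x^0-x^*,f_0^2Q^0_{11}(B)(x^0-x^*)\big\rangle_s=\|x^0-x^*\|_s^2 .
\]
Since $\Delta\le0$ on $\Sigma$,
\[
W_J(X^J)=\|u_1^J\|_s^2-\langle u_2^J,\Delta(B)u_2^J\rangle_s\ge\|u_1^J\|_s^2 .
\]
Lastly, $\pi_1^J=P(0)=1/\varepsilon$, so $z-x^*=\varepsilon u_1^J$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:krylov}, no Krylov method has a smaller worst-case factor after $K$ steps, even on a machine that never fails. If entries of the output $z$ are lost, minimizing $\|z-x^*\|_s$ over them keeps the bound.
\end{remark}

\subsection{Some practical convergence cases}

From now on, $S$ is SPD, the eigenvalues of $B$ lie in $[\mu,L]$ with $0<\mu<L$, and $\kappa:=L/\mu$.

Suppose first that $\mu$ and $L$ are known. For one interval, a change of variables makes the conserved form diagonal and independent of $K$. We give the resulting scheme directly. Let $t_0:=(L+\mu)/(L-\mu)$, $\xi_0=\eta_0:=1$ and
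\[
\xi_{k+1}:=t_0\xi_k+(t_0-1)\eta_k,\qquad\eta_{k+1}:=(t_0+1)\xi_k+t_0\eta_k .
\]
These numbers are positive. The state is a pair $(x^k,y^k)$ with $y^0:=x^0$, and one stage is
\begin{equation}
\label{eq:cheb}
\left\{
\begin{aligned}
w&=(\xi_kx^k+\eta_ky^k)/(\xi_k+\eta_k),\\
\xi_{k+1}x^{k+1}&=\xi_kx^k+(\xi_{k+1}-\xi_k)\big(w+r(w)/\mu\big),\\
\eta_{k+1}y^{k+1}&=-\eta_ky^k+(\eta_{k+1}+\eta_k)\big(w+r(w)/L\big),\\
z^{k+1}&=(\xi_kx^k+\xi_{k+1}x^{k+1})/(\xi_k+\xi_{k+1}).
\end{aligned}
\right.
\end{equation}
It costs one product. The two vectors are repaired separately, by systems of degree $2$ whose matrices do not depend on $k$:
\begin{equation}
\label{eq:chebrepair}
\big[(LM-S)\,r(x)\big]_F=0,\qquad\big[(S-\mu M)\,r(y)\big]_F=0 .
\end{equation}

\begin{theorem}
\label{th:cheb}
Let the eigenvalues of $B$ lie in $[\mu,L]$. The systems \eqref{eq:chebrepair} are solvable. For every sequence of failures and every $k\ge1$, the scheme \eqref{eq:cheb} with these repairs satisfies
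\[
\|z^k-x^*\|_1\le\frac{\|x^0-x^*\|_1}{T_k\big(\frac{\kappa+1}{\kappa-1}\big)} .
\]
\end{theorem}
\begin{proof}
Let $\gamma(\lambda):=(\lambda-\mu)/(L-\mu)$, which lies in $[0,1]$ on $[\mu,L]$. Set $u:=\xi_k(x^k-x^*)$, $v:=\eta_k(y^k-x^*)$ and
\[
W:=\langle u,(I-\gamma(B))u\rangle_1+\langle v,\gamma(B)v\rangle_1 .
\]
Initially, $W=\|x^0-x^*\|_1^2$. Both terms are nonnegative quadratics. Their gradients with respect to $x^k$ and $y^k$ are nonzero multiples of $(LM-S)r(x^k)$ and $(S-\mu M)r(y^k)$. As in Lemma~\ref{lem:repair}, the repairs exist and do not increase $W$.

We have $\xi_{k+1}-\xi_k=\frac{2\mu}{L-\mu}(\xi_k+\eta_k)$ and $\eta_{k+1}+\eta_k=\frac{2L}{L-\mu}(\xi_k+\eta_k)$. Hence, on each coordinate in the eigenbasis, \eqref{eq:cheb} reads
\[
u'=u-2\gamma(u+v),\qquad v'=2(1-\gamma)(u+v)-v .
\]
Expanding gives $(1-\gamma)u'^2+\gamma v'^2=(1-\gamma)u^2+\gamma v^2$, so a stage conserves $W$. By convexity of the square,
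\[
\Big(\frac{u+u'}2\Big)^2=\big((1-\gamma)u-\gamma v\big)^2\le(1-\gamma)u^2+\gamma v^2 .
\]
Therefore $\zeta_{k+1}\|z^{k+1}-x^*\|_1\le\sqrt W\le\|x^0-x^*\|_1$, where $\zeta_{k+1}:=(\xi_k+\xi_{k+1})/2$. The matrix that advances $(\xi_k,\eta_k)$ has trace $2t_0$ and determinant $1$, so $\zeta_{k+2}=2t_0\zeta_{k+1}-\zeta_k$. Since $\zeta_1=t_0$ and $\zeta_2=2t_0^2-1$, we get $\zeta_k=T_k(t_0)$.
\end{proof}

Suppose now that $\mu$ and $L$ are unknown.

\begin{notation}
We write $E(x):=\|x-x^*\|_1^2$, $R(y):=\|y-x^*\|_2^2$ and $V(x,y):=\mu E(x)+R(y)$.
\end{notation}

Let $y^0:=x^0$, and let $\mathcal L_k$ be the line through $x^k$ and $y^k$, reduced to a point if they coincide. One stage is
\begin{equation}
\label{eq:free}
\left\{
\begin{aligned}
\bar y&=\operatorname*{arg\,min}_{\mathcal L_k}R,&\qquad \mathcal P_k&=\mathcal L_k+\operatorname{span}\{r(\bar y)\},\\
x^{k+1}&=\operatorname*{arg\,min}_{\mathcal P_k}E,&\qquad y^{k+1}&=\operatorname*{arg\,min}_{\mathcal P_k}R.
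\end{aligned}
\right.
\end{equation}
These minimizations have at most two variables. They do not require $x^*$, since the gradients of $E$ and $R$ are $-2Mr(\cdot)$ and $-2Sr(\cdot)$. If the residuals of $x^k$ and $y^k$, with and without preconditioning, are updated along with the state, a stage costs the single product $Br(\bar y)$. These residuals are recomputed after a failure. The repairs are
\begin{equation}
\label{eq:freerepair}
\big[Mr(x)\big]_F=0,\qquad\big[Sr(y)\big]_F=0 .
\end{equation}
They minimize $E(x)$ and $R(y)$ over the lost entries. They are the linear and the (here $M^{-1}$-weighted) least-squares interpolations of \cite{Langou2007,Agullo2016}. The difference is that both are used together, on two different vectors, and no restart follows.

\begin{theorem}
\label{th:free}
Let the eigenvalues of $B$ lie in $[\mu,L]$. From any state, a stage of \eqref{eq:free} multiplies $V$ by at most $1-1/\sqrt\kappa$. For every sequence of failures, the scheme \eqref{eq:free} with the repairs \eqref{eq:freerepair} satisfies
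\[
\|r(y^k)\|_0^2\le2\Big(1-\frac1{\sqrt\kappa}\Big)^k\|r(x^0)\|_0^2 .
\]
Until the first failure, $x^k$ is the CG iterate and $y^k$ is the MINRES iterate.
\end{theorem}
\begin{proof}
Let $\bar x$ minimize $E$ on $\mathcal L_k$. Set $g:=r(\bar y)$, $\bar R:=R(\bar y)=\|g\|_0^2$ and $\bar V:=V(\bar x,\bar y)\le V(x^k,y^k)$. If $g=0$, then $x^*\in\mathcal P_k$ and $V$ drops to zero. Otherwise, let $\theta:=\|g\|_1^2/\|g\|_0^2$. The optimality of $\bar y$ gives $\langle\bar x-\bar y,\bar y-x^*\rangle_2=0$, so
\[
\langle\bar x-x^*,g\rangle_1=-\langle\bar x-x^*,\bar y-x^*\rangle_2=-\bar R .
\]
The points $\bar x+g/\theta$ and $\bar y+g/L$ belong to $\mathcal P_k$. As $(1-\lambda/L)^2\le1-\lambda/L$ on $[\mu,L]$, we obtain
\[
E(x^{k+1})\le E(\bar x)-\frac{\bar R}\theta,\qquad
R(y^{k+1})\le\|(I-B/L)g\|_0^2\le\bar R-\frac\theta L\bar R .
\]
Moreover, $\mu E(\bar x)\le\mu E(\bar y)\le\bar R$, so $\bar V\le2\bar R$. Consequently,
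\[
V(x^{k+1},y^{k+1})\le\bar V-\Big(\frac\mu\theta+\frac\theta L\Big)\bar R\le\bar V-\frac{2\bar R}{\sqrt\kappa}\le\Big(1-\frac1{\sqrt\kappa}\Big)\bar V .
\]
The repairs do not increase $V$, and $V(x^0,x^0)\le2R(x^0)$. This proves the error bound.

For the last claim, assume that $x^k$ and $y^k$ are the CG and MINRES iterates. Then $\bar y=y^k$. If $g=0$, all the iterates equal $x^*$ from then on. Otherwise, $g\in\mathcal K_{k+1}$ is $\langle\cdot,\cdot\rangle_1$-orthogonal to $\mathcal K_k$, by the optimality of $y^k$. So $g$ is a multiple of the CG search direction. The next CG iterate lies in $\mathcal P_k\subseteq x^0+\mathcal K_{k+1}$, and hence equals $x^{k+1}$. If $x^{k+1}=x^*$, then $y^{k+1}=x^*$ too. If not, we use the fact that the CG residuals are $\langle\cdot,\cdot\rangle_0$-orthogonal. It implies that the $n$-th MINRES iterate, for $n\le k+1$, is the average of $x^0,\dots,x^n$ with weights proportional to $1/R(x^j)$ (see \cite{HS1952}). The next MINRES iterate thus lies on the segment from $y^k$ to $x^{k+1}$, which is contained in $\mathcal P_k$. Hence it equals $y^{k+1}$.
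\end{proof}

\section{Cost analysis}
\label{sec:cost}

The results of Section~\ref{sec:method} hold for any SPD preconditioner. In this section $M$ is diagonal, as in the experiments of \cite{GBM2022}.

\subsection{Implementation aspects}

\begin{proposition}
\label{prop:local}
Let $M$ be diagonal. A repair of degree $\nu$ uses only data of subdomains within distance $\nu-1$ of the failed ones in the neighbor graph. A repair of degree $2$ splits into independent systems, one for each connected component of the failed subdomains. The matrix of each system depends only on the subdomains of its component.
\end{proposition}
\begin{proof}
Entry $l$ of $Bv$, or of $M^{-1}(Sv-\pi d)$, depends only on the subdomains that contain $l$ and on the entries of $v$ that they hold. By induction, row $l$ of a relation in Definition~\ref{def:repair} is a sum of terms, each involving a chain of at most $\nu$ subdomains. The first subdomain of the chain contains $l$, and consecutive ones are equal or neighbors. If $l\in F$, the first subdomain has failed, which proves the first claim. If the term contains a lost entry, that entry belongs to the last subdomain of the chain, which has therefore failed too. For $\nu=2$, the whole chain then lies in one component.
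\end{proof}

In particular, \eqref{eq:chebrepair} and \eqref{eq:freerepair} need only the shared entries and the residual contributions of the immediate neighbors. For an isolated node failure, their matrices are known in advance, and can be factorized and saved together with the matrices $A^{(i)}_{II}$. Even without this preparation, the expected work per node stays bounded when a small fixed fraction of the machine fails at every iteration.

\begin{corollary}
\label{cor:random}
Let $M$ be diagonal. Let each node hold at most $n_0$ interface unknowns and share unknowns with at most $D\ge1$ other nodes. Suppose that, before each stage, the nodes fail independently with probability $\varrho\le1/(2D^2)$. Then the repairs \eqref{eq:chebrepair} or \eqref{eq:freerepair} take $O(\varrho n_0^3)$ expected arithmetic operations per node and stage, with an absolute constant. This excludes the residual evaluations and the at most $n_0$ local multiplications that give a failed node its Schur complement.
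\end{corollary}
\begin{proof}
Treat each node as one subdomain. By Proposition~\ref{prop:local}, the systems for a component of $j$ failed nodes can be formed and solved in $O(j^3n_0^3)$ operations, that is, $O(j^2n_0^3)$ per node. A connected set of $j$ nodes containing a given node is traced by a walk of length $2(j-1)$ from that node around a spanning tree. There are thus at most $D^{2(j-1)}$ such sets. The given node lies in a component of size $j$ with probability at most $D^{2(j-1)}\varrho^j\le\varrho\,2^{1-j}$, and $\sum_{j\ge1}j^22^{1-j}=12$.
\end{proof}

\subsection{Performance assessment}

For a large lost set, or when Schur complements are not formed, the repair has to be iterative. The second system in \eqref{eq:freerepair} is a set of normal equations, so solving it as it stands can square the local condition number. However, Theorem~\ref{th:free} only needs some vector whose residual is no larger than that of the damaged one. We show that such a vector is cheaper to find.

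\begin{notation}
The space of vectors that vanish outside $F$ is denoted by $\mathbb R^F$. A number $\sigma>0$ is \emph{admissible} for $F\ne\emptyset$ if $\|w\|_1^2\ge\sigma\|w\|_0^2$ for all $w\in\mathbb R^F$. We then write $\kappa_F:=L/\sigma\ge1$. We also set $\kappa_\emptyset:=0$.
\end{notation}

The best $\sigma$ is the smallest eigenvalue of $M_{FF}^{-1}S_{FF}$, the preconditioned Dirichlet problem on the failed region. It is at least $\mu$, and it depends only on the failed subdomains.

\begin{lemma}
\label{lem:shift}
Let $\sigma$ be admissible for $F$, and let $\mathcal Y:=y+\mathbb R^F$. Let $\Pi(v)$ be the point of $\mathcal Y$ nearest to $v$ in $\|\cdot\|_1$, and let
\[
\Phi(t):=(S+\sigma M)^{-1}(d+\sigma Mt).
\]
Then $\|\Phi(t)-\Phi(t')\|_1\le\frac12\|t-t'\|_1$ for $t,t'\in\mathcal Y$. There is a unique pair with $v^*=\Phi(t^*)$ and $t^*=\Pi(v^*)$, and it satisfies $R(v^*)\le R(y)$.
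\end{lemma}
\begin{proof}
Let $w:=t-t'\in\mathbb R^F$. Then $\Phi(t)-\Phi(t')=\sigma(B+\sigma I)^{-1}w$. Since $\sigma^2\lambda/(\lambda+\sigma)^2\le\sigma/4$ for $\lambda>0$, \eqref{eq:spectral} gives
\[
\|\Phi(t)-\Phi(t')\|_1^2\le\tfrac\sigma4\|w\|_0^2\le\tfrac14\|w\|_1^2 .
\]
The projection $\Pi$ is nonexpansive, so $\Pi\circ\Phi$ has a unique fixed point $t^*\in\mathcal Y$. The equation $v^*=\Phi(t^*)$ reads $B(v^*-x^*)=\sigma(t^*-v^*)$. The vector $t^*-v^*$ is $\langle\cdot,\cdot\rangle_1$-orthogonal to $\mathbb R^F$, which contains $y-t^*$. Therefore,
\[
\langle v^*-x^*,y-v^*\rangle_2=\sigma\langle t^*-v^*,y-v^*\rangle_1=\sigma\|t^*-v^*\|_1^2\ge0 .
\]
Expanding $R(y)=\|(v^*-x^*)+(y-v^*)\|_2^2$ gives $R(y)\ge R(v^*)$.
\end{proof}

The set $\mathcal Y$, and hence $v^*$, is determined by the surviving entries of $y$. Unlike the repairs of Definition~\ref{def:repair}, replacing $y$ by $v^*$ also changes surviving entries, and all the processes take part in it.

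\begin{theorem}
\label{th:cost}
Let $M$ be diagonal, let the eigenvalues of $B$ lie in a known interval $[\mu,L]$, and let $0<\delta<1$ and $K:=\lceil2\sqrt\kappa\ln(3/\delta)\rceil$. Suppose that one arbitrary set $F_k$, possibly empty, is lost before stage $k$ of \eqref{eq:free}, and that an admissible $\sigma$ is known for each nonempty $F_k$. Then the lost data can be replaced, using only products and vector operations, so that $\|r(y^K)\|_0\le\delta\|r(x^0)\|_0$. The whole computation takes at most
\[
K+1+C\ln\frac{2\kappa}\delta\,\sum_{k<K}\sqrt{\kappa_{F_k}}
\]
products, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\rho:=\|r(x^0)\|_0$ and $\tau:=\delta\rho/(8\sqrt\kappa)$. Consider the loss of a set $F\ne\emptyset$ from a state $(x,y)$ with $V(x,y)\le4\rho^2$. Let $\tilde x$ be the exact repair of $x$ in \eqref{eq:freerepair}, and take $(t^*,v^*)$ from Lemma~\ref{lem:shift}. Then $V(\tilde x,v^*)\le V(x,y)$. We approximate $\tilde x$ and $v^*$.

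\emph{Inner solves.} Evaluating $\Phi$ means solving a system with matrix $B+\sigma I$. Evaluating $\Pi$ or $\tilde x$ means solving one with matrix $M_{FF}^{-1}S_{FF}$. These matrices are self-adjoint for $\langle\cdot,\cdot\rangle_1$, on $\mathbb R^\Gamma$ and $\mathbb R^F$ respectively. Their eigenvalues lie in $[\sigma,L+\sigma]$, and $(L+\sigma)/\sigma\le2\kappa_F$. By Lemma~\ref{lem:krylov}, $n:=\lceil3\sqrt{\kappa_F}\rceil$ steps of the ordinary Chebyshev iteration, at one product each, divide the error in $\|\cdot\|_1$ by at least $16$.

\emph{Sweeps.} Given $t\in\mathcal Y$ and $v$, a sweep first moves $v$ toward $\Phi(t)$ by $n$ such steps, giving $v'$. It then moves $t$ toward $\Pi(v')$ by $n$ steps, giving $t'\in\mathcal Y$. Let $e:=\max\{\|t-t^*\|_1,\|v-v^*\|_1\}$. By Lemma~\ref{lem:shift} and the nonexpansiveness of $\Pi$,
\[
\|v'-v^*\|_1\le\frac e2+\frac1{16}\cdot\frac{3e}2=\frac{19e}{32},\qquad
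\|t'-t^*\|_1\le\frac{19e}{32}+\frac1{16}\cdot\frac{51e}{32}<\frac{3e}4 .
\]
A sweep thus multiplies $e$ by at most $3/4$.

\emph{Starting values.} Fill the lost entries of $x$ and $y$ with those of $x^0$, and start both $t$ and $v$ from the filled $y$. In $\|\cdot\|_0$, the errors of $x$ and $y$ are at most $2\rho/\mu$, and that of $x^0$ is at most $\rho/\mu$. Since $M$ is diagonal, the filled vectors have errors at most $3\rho/\mu$ in $\|\cdot\|_0$, hence at most $3\kappa\rho/\sqrt L$ in $\|\cdot\|_1$. In the latter norm, $\tilde x$, $y$ and $v^*$ are within $2\rho/\sqrt\mu$ of $x^*$. As $\|t^*-v^*\|_1\le\|y-v^*\|_1$, the point $t^*$ is within $6\rho/\sqrt\mu$ of $x^*$. All the initial distances to $\tilde x$, $t^*$ and $v^*$ are therefore at most $9\kappa\rho/\sqrt L$.

Dividing these distances by $72\kappa^{3/2}/\delta$ brings them below $\tau/\sqrt L$. This takes $O(\sqrt{\kappa_F}\ln(2\kappa/\delta))$ products, including the two that recompute the residuals. The computed pair $(x^+,y^+)$ satisfies $\sqrt\mu\,\|x^+-\tilde x\|_1\le\tau$ and $\|y^+-v^*\|_2\le\tau$. Since $\sqrt V$ is a norm of the pair of errors, $\sqrt{V(x^+,y^+)}\le\sqrt{V(x,y)}+2\tau$.

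\emph{Accumulation.} Let $V_k$ be the value of $V$ after $k$ stages, and let $\omega:=1-1/(2\sqrt\kappa)$. As long as $V_k\le4\rho^2$, Theorem~\ref{th:free} gives $\sqrt{V_{k+1}}\le\omega(\sqrt{V_k}+2\tau)$. By induction,
\[
\sqrt{V_k}\le\sqrt2\,\omega^k\rho+4\sqrt\kappa\,\tau=\Big(\sqrt2\,\omega^k+\frac\delta2\Big)\rho\le2\rho
\]
for all $k$, so the hypothesis $V\le4\rho^2$ always holds. Finally, $\omega^K\le\delta/3$, whence $\|r(y^K)\|_0\le\sqrt{V_K}\le\delta\rho$. The stages take $K$ products, and the initial residual takes one.
\end{proof}

A failure is thus charged a number of products of the order of the standard bound for one Dirichlet solve on the failed region. Interpolation-restart already needs such a solve, and it has no comparable bound on its total work. This follows from the classical extremal example for CG \cite{Greenbaum1979}.

\begin{proposition}
\label{prop:restart}
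Let $\ell\ge1$. There are a problem with $M=I$ and eigenvalues in $[\mu,L]$, a vector $x^0\ne x^*$, and a set $F$ of one unknown with $\kappa_F=1$, such that the following holds. If $F$ is lost every $\ell$ iterations, and CG is restarted from either interpolation in \eqref{eq:freerepair}, then, for $s\in\{1,2\}$ and every multiple $k$ of $\ell$,
\[
\|x^k-x^*\|_s\ge e^{-2\ell k/(\kappa-1)}\|x^0-x^*\|_s .
\]
\end{proposition}
\begin{proof}
The extremal polynomial $P^*$ of degree $\ell$ for $[\mu,L]$ takes the values $(-1)^l\varepsilon$ at points $\lambda_0<\dots<\lambda_\ell$ of that interval, where $\varepsilon=1/T_\ell(t_0)$. Let $S:=\operatorname{diag}(\lambda_0,\dots,\lambda_\ell,L)$, and let $F$ consist of the last index. Choose the initial error $e$ with last entry zero and
\[
e_l^2:=\lambda_l^{-2}\prod_{j\ne l}|\lambda_l-\lambda_j|^{-1}\qquad(0\le l\le\ell).
\]
For a polynomial $g$, the number $\langle P^*(S)e,Sg(S)e\rangle_1$ is $\pm\varepsilon$ times the divided difference of $g$ at $\lambda_0,\dots,\lambda_\ell$. It vanishes if $\deg g<\ell$. Hence $P^*(S)e$ is the CG error after $\ell$ iterations. Its entries are $\pm\varepsilon e_l$, and neither interpolation changes it. The argument therefore repeats, and each cycle multiplies both norms by exactly $\varepsilon$. On $[1,\infty)$, the function $T_\ell'/T_\ell$ decreases from the value $\ell^2$. So $\ln T_\ell(t_0)\le\ell^2(t_0-1)=2\ell^2/(\kappa-1)$, which gives the bound after $k/\ell$ cycles.
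\end{proof}

For fixed $\ell$ and $\delta$, restarted CG needs at least of the order of $\kappa$ iterations on this example. On the same sequence of failures, Theorem~\ref{th:cheb} gives $O(\sqrt\kappa)$ iterations, and Theorem~\ref{th:cost} gives $O(\sqrt\kappa\ln(2\kappa))$ products with all repairs included.

\section{Conclusions}
\label{sec:concl}

Running without backups does not require giving up Krylov acceleration. For a symmetric problem with spectrum in a known union of intervals, the worst-case bound of the fault-free optimal method can be kept exactly under any sequence of node failures. The price is one linear system for the lost entries per failure, and the repetition of an interrupted stage. The degree of that system depends only on the number of intervals. For positive definite problems, the order $\sqrt\kappa$ is kept with no spectral information, by a scheme that agrees with CG as long as nothing fails. The restarts behind the advantage of relaxation observed in \cite{GBM2022} are therefore avoidable.

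The analysis concerns exact arithmetic and operation counts, and we report no experiments. The floating-point behavior of the scheme for several intervals remains to be studied. It is also open whether the factor $\varepsilon_K(\Sigma)$ can be reached under failures when $\Sigma$ is not known in advance.

\end{document}
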